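\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\NN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sE}{\mathsf E}
\newcommand{\1}{\mathbbm 1}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\Disp}{\mathsf D}
\newcommand{\nin}{\bar n_{\rm in}}
\newcommand{\Is}{I^{\rm s}}
\newcommand{\Iw}{I^{\rm w}}

\begin{document}

\title{Covert Block-Activity Transmission over Thermal-Loss Bosonic Channels: Exact Payload Constants for Causal or Block-Local Codes}
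\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qian and Qian showed that the active-or-idle pattern of a sequence of blocks, recovered under block deadlines, carries $\Theta(\sqrt n/\log n)$ covert nats in $n$ uses of a thermal-loss channel. Their result concerns one symmetric architecture. We remove the symmetry and determine the payload up to a factor $1+o(1)$. Codes may use any set of patterns, unequal blocks and budgets, and message-dependent signals, provided that there is no feedback and that either the encoder is causal or the decisions are block local. For a per-message relative-entropy budget $\delta$ and maximal error $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(\sqrt n)$, the largest payload is asymptotic to $\phi\,\xi\sqrt{\delta n/c_W}/\log(\sqrt n/\epsilon_n)$. Here $\phi\approx1.125$ is universal and $c_W$ is Willie's quadratic cost coefficient. The per-photon exponent $\xi$ is explicit in three settings: shared Gaussian modulation with a fixed Gaussian receiver; arbitrary displacements with arbitrary quantum receivers; and, for a vacuum innocent input, arbitrary quantum signals with unlimited shared entanglement. In the last setting the logarithmic loss therefore survives entanglement assistance. Onset windows of relative length $\lambda$ divide the payload by $\sqrt{1+\lambda}$. For displacement codes without private randomness, a payload of order $\sqrt n/\log n$ also requires $\Omega(\sqrt n)$ secret bits.
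\end{abstract}

\begin{IEEEkeywords}
Bosonic channels, covert communication, block-activity coding, entanglement assistance, error exponents.
\end{IEEEkeywords}

\section{Introduction}

A transmitter Alice who must hide from a warden Willie can send Bob on the order of $\sqrt n$ nats in $n$ uses of a thermal-loss bosonic channel \cite{Bash2015,Bullock2020}. Shared entanglement raises this to $\sqrt n\log n$ \cite{Gagatsos2020}. Qian and Qian \cite{QQ} asked how much remains when the message is the on--off pattern of a sequence of blocks and each block must be classified as soon as it ends. Their main result \cite[Thms.~5 and~6]{QQ} is
\begin{equation}
\log M=\Theta\!\left(\frac{\sqrt n}{\log n}\right).
\label{eq:old}
\end{equation}
The constant is left undetermined. The converse assumes the full weight-constrained codebook, equal blocks and budgets, circular Gaussian modulation, a fixed Gaussian receiver, and identical block-local tests. Their paper leaves open whether more can be sent with selected patterns, unequal budgets, other input states, message-dependent signals, decisions that use several blocks, or collective measurements. It also asks for the least order of the secret key.

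This paper replaces \eqref{eq:old} by an asymptotic equality whose converse allows each of these freedoms. One structural condition remains: either Alice's signal does not anticipate later activity bits, or Bob classifies each block separately. Suppose that every message must meet the covertness budget $\delta$, that onset windows have relative length $\lambda$, and that the maximal error is $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(\sqrt n)$. Then the largest payload is
\begin{equation}
\log M^*=(1+o(1))\,\frac{\phi\,\xi}{\log(\sqrt n/\epsilon_n)}
\sqrt{\frac{\delta n}{(1+\lambda)c_W}},
\qquad
\phi=\max_{0<p<1}\frac{h_2(p)}{\sqrt p}\approx1.125,
\label{eq:new}
\end{equation}
where $h_2$ is the binary entropy. The physical resources enter only through $\xi$, which takes one of three values:
\begin{equation}
\xi_\sG=\frac\kappa4,\qquad
\xi_\sQ=\eta\bigl(\sqrt{\bar n_0+1}-\sqrt{\bar n_0}\bigr)^2,\qquad
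\xi_\sE=-\log\Bigl(1-\frac{\eta}{\bar n_0+1}\Bigr).
\label{eq:xi}
\end{equation}
Here $\eta$ is the transmissivity, $\bar n_0$ is Bob's background photon number, and $\kappa$ is the information slope of the Gaussian receiver. Class $\sG$ keeps the modulation and receiver of \cite{QQ}. Class $\sQ$ allows all displacements and all quantum receivers. Class $\sE$, which we consider for a vacuum innocent input, allows all signals, all receivers, and unlimited shared entanglement.

The formula has a short explanation. If a fraction $p$ of the blocks is active and $\lambda=0$, covertness allows about $\sqrt{\delta pn/c_W}$ photons. Reliability requires about $\xi^{-1}\log(\sqrt n/\epsilon_n)$ photons in each active block, and the pattern carries $h_2(p)/p$ nats per active block. The best active fraction is $p_*\approx0.241$.

The converse is harder, because the per-block photon requirement is false for general codes. An activity bit that is predictable from earlier bits may need no photons. Entanglement can also correlate the block errors, so that their probabilities no longer add. We deal with both problems by \emph{blanking} one active block at a time, that is, replacing its input by the innocent state. A first-false-alarm argument limits how often Bob overlooks the blanking. A Gram-matrix estimate compares the true output with all its blanked versions at once. Together they show that under-powered blocks carry a negligible part of the entropy of the pattern.

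The three exponents in \eqref{eq:xi} are known from binary detection. The first is the Gaussian Chernoff exponent, and the second is the coherent-state benchmark of quantum illumination \cite{Tan2008}. The third is the bound of Nair and Gu \cite{NairGu}, which rests on an overlap identity of Nair \cite{Nair2011}; our Gram-matrix estimate starts from that identity. The single-photon Bell signal and the projector that we use in class $\sE$ are those of Pannu, Helmy, and El Gamal \cite{Pannu}; see also \cite{Shapiro2024}. Covert error exponents for a single decision are studied in \cite{TahmasbiBloch,Tham}, and fidelity bounds for reading a pattern of lossy channels appear in \cite{Banchi}. What is new here is the passage from one decision to an arbitrary covert pattern code with no loss in the constant.

There are three contributions. First, Theorems~\ref{thm:one-block} and~\ref{thm:ach} construct codes that attain \eqref{eq:new} for every onset. In class $\sG$ these codes lie within the architecture of \cite{QQ}. Second, Theorem~\ref{thm:main} proves the matching converse. It identifies the constant in \eqref{eq:old} and shows that, for a vacuum innocent input, entanglement changes only that constant. Third, Theorem~\ref{thm:key} shows that the $O(\sqrt n)$ key of \cite[Thm.~7]{QQ} has optimal order among displacement codes without private randomness.

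Our results keep the lost-light warden and the per-message covertness criterion of \cite{QQ}, and they exclude feedback. Proposition~\ref{prop:relax} shows that the order in \eqref{eq:old} is exceeded if we drop the structural condition, the per-message criterion, or the vacuum requirement in class $\sE$. For nonclassical signals without shared entanglement, again with a vacuum innocent input, we obtain the order but only bracket the constant.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:limits} and~\ref{sec:one-block} treat one block. Section~\ref{sec:end} proves \eqref{eq:new}, Section~\ref{sec:key} bounds the key, and Section~\ref{sec:conclusion} lists what remains open. Three proofs are deferred to the appendices.

\section{Operational Model}
\label{sec:model}

The channel and the performance criteria are those of \cite{QQ}, while the family of codes is larger. Logarithms are natural.

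\subsection{Thermal-loss channel and fixed Gaussian receiver}

Let $\tau_a$ be the thermal state of mean photon number $a$, let $\Disp(z)$ be the displacement operator, and let $D(\cdot\|\cdot)$ be relative entropy. In each use, Alice's mode meets an environment mode in state $\tau_{\bar n_B}$ on a beam splitter of transmissivity $\eta\in(0,1)$. Bob receives one output and Willie the other. The innocent input is $\tau_{\nin}$. Put
\begin{equation}
\bar n_W=(1-\eta)\nin+\eta\bar n_B,\quad
\bar n_0=\eta\nin+(1-\eta)\bar n_B,\quad
a_W=1-\eta,\quad r=\frac{\bar n_0}{\bar n_0+1}.
\end{equation}
We assume $\bar n_W>0$, which is equivalent to $\bar n_0>0$.

If Alice displaces the innocent state by $\sqrt E S_t$ with a secret symbol $S_t\sim\CN(0,1)$, Willie's averaged state is $\tau_{\bar n_W+a_WE}$. The cost $g(E):=D(\tau_{\bar n_W+a_WE}\|\tau_{\bar n_W})$ is increasing and convex, and by \cite[Lemma~1]{QQ},
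\begin{equation}
g(E)=c_WE^2+O(E^3),\qquad c_W=\frac{a_W^2}{2\bar n_W(\bar n_W+1)}.
\label{eq:g}
\end{equation}

For the same input, the fixed Gaussian receiver of \cite{QQ} returns a sample of $\NN(\sqrt{\eta E}\,Cv_t,\Sigma_0)$. Here $v_t=\sqrt2(\Re S_t,\Im S_t)^\top$, $C$ is the readout matrix, and $\Sigma_0\succ0$. Put $Z_t=\frac\eta2v_t^\top C^\top\Sigma_0^{-1}Cv_t$ and assume $\kappa:=\E Z_t>0$. Given $S_t$, the log-likelihood ratio $\ell_t$ of the active law to the idle law satisfies
\begin{equation}
\ell_t\sim\NN(EZ_t,2EZ_t)\ \text{ if active},\qquad
\ell_t\sim\NN(-EZ_t,2EZ_t)\ \text{ if idle}.
\label{eq:llr}
\end{equation}

\subsection{General block-activity codes}

Fix $\lambda\ge0$ and write $n'=n/(1+\lambda)$. A code has $N$ consecutive blocks of total length at most $n$. Block $b$ has an active length $L_b\ge1$ and a total length $B_b\ge(1+\lambda)L_b$. Hence
\begin{equation}
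N\le\sum_bL_b\le n'.
\label{eq:lengths}
\end{equation}
The messages are the elements of an arbitrary set $\cC\subseteq\{0,1\}^N$, and $M=|\cC|$. We write $x^b=(x_1,\dots,x_b)$. If $x_b=1$, Alice may signal on the $L_b$ modes that follow an onset $\nu_b\in\{0,\dots,B_b-L_b\}$. The onsets are deterministic nuisance parameters that Bob does not know.

Alice and Bob share a key $S$ that is independent of the message and hidden from Willie. Bob may also hold a quantum register $R$. For each pattern $x$, onset vector $\nu$, and key value $s$, the code specifies a joint state of $R$ and the channel inputs, with two properties. Its marginal on $R$ does not depend on $(x,\nu)$. Each mode outside the active segments is in state $\tau_{\nin}$ and in tensor product with everything else. There is no feedback.

Bob applies a sequence of quantum instruments that may depend on $s$. The $b$th acts on his memory, which initially holds $R$, and on the output of block $b$. It produces $\widehat X_b\in\{0,1\}$, so each decision meets its deadline. All dependence on $s$ is measurable. Let $\rho_{W|x,\nu}$ be Willie's key-averaged state. The code is \emph{$\delta$-covert with error $\epsilon$} if
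\begin{equation}
\max_{x\in\cC,\,\nu}D\bigl(\rho_{W|x,\nu}\big\|\tau_{\bar n_W}^{\otimes n}\bigr)\le\delta,
\qquad
\max_{x\in\cC,\,\nu}\Prb_{x,\nu}(\widehat X^N\ne x)\le\epsilon,
\label{eq:criteria}
\end{equation}
where the error probability is averaged over the key.

Deadlines mean little if Alice can announce the whole pattern in the first block and Bob can remember it. We therefore forbid at least one of these two things.

\begin{assumption}[Causal encoder or block-local decisions]
\label{ass:main}
The code has at least one of the following properties.
\begin{enumerate}
\item[(a)] For every $s$ and $b$, with all onsets zero, the joint state of $R$ and the inputs of blocks $1,\dots,b$ depends on $x$ only through $x^b$.
\item[(b)] $R=R_1\cdots R_N$, and for every $s$ the decision $\widehat X_b$ results from a measurement on $R_b$ and the output of block $b$.
\end{enumerate}
\end{assumption}

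Under (a), both parties may keep quantum memory across blocks. Under (b), every signal may depend on the entire message, and the registers $R_b$ may be entangled with one another. The codes of \cite[Assumption~1]{QQ} have both properties.

\subsection{Three resource classes}

We distinguish codes by the optical resources they use.
\begin{itemize}
\item \emph{Class $\sG$.} The register $R$ is trivial, and $S$ consists of independent $\CN(0,1)$ symbols. An active mode $t$ is the innocent state displaced by $\sqrt{E_t}S_t$, where $E_t\ge0$ is any function of $(x,\nu)$. Bob decides from $S$ and the outcomes of the fixed Gaussian receiver.
\item \emph{Class $\sQ$.} The register $R$ is trivial. Each active mode is the innocent state displaced by an arbitrary function of $(x,\nu,s)$. The key and Bob's instruments are arbitrary.
\item \emph{Class $\sE$.} The key, register, states, and instruments are all arbitrary. This class is considered only when $\nin=0$.
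\end{itemize}
Once a class is fixed, $\xi$ denotes its exponent in \eqref{eq:xi}. We write $M^*(n,\epsilon)$ for the largest size of a $\delta$-covert code with error $\epsilon$ in that class that obeys Assumption~\ref{ass:main}. The channel, the Gaussian receiver, $\delta>0$, and $\lambda$ stay fixed in all limits.

All converse arguments set the onsets to zero. We then let $\cE_b(x)\ge0$ be the mean number of photons that Alice adds to block $b$ under pattern $x$, averaged over the key.

\section{One-Block Cost and Detection Limits}
\label{sec:limits}

The converse uses two standard facts: what photons cost at Willie, and how well Bob can detect a displacement. We record them in the form needed later.

\subsection{Willie cost of an arbitrary input}

For a given energy, no signal is cheaper than thermal light; compare \cite{Bullock2020}.

\begin{lemma}[Blockwise energy constraint]
\label{lem:cost}
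In each class, every pattern $x$ of a $\delta$-covert code satisfies
\begin{equation}
\sum_{b:\,x_b=1}L_b\,g\bigl(\cE_b(x)/L_b\bigr)\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let Willie count photons. His total count on the active segment of block $b$ has mean $L_b\bar n_W+a_W\cE_b(x)$. Under the idle state his single-mode counts are independent and geometric, with cumulant generating function $f(\vartheta)=-\log(1-\bar n_W(e^\vartheta-1))$. Data processing and the Donsker--Varadhan inequality give
\[
\delta\ge\sum_{b:\,x_b=1}\bigl[\vartheta_b\bigl(L_b\bar n_W+a_W\cE_b(x)\bigr)-L_bf(\vartheta_b)\bigr]
\]
whenever $0\le\vartheta_b<\log(1+1/\bar n_W)$. In particular, each $\cE_b(x)$ is finite. Exponential tilts of a geometric law are geometric, so the supremum of $\vartheta(\bar n_W+a_WE)-f(\vartheta)$ over this range is $g(E)$. Optimizing each $\vartheta_b$ proves the claim.
\end{proof}

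\subsection{A detector-independent error bound}

Given $(x,s)$, define the \emph{strength} of an active block $b$ by
\begin{equation}
\Gamma_b=\tfrac14\textstyle\sum_tE_tZ_t\ \text{ in }\sG,\qquad
\Gamma_b=\xi_\sQ\|z\|^2\ \text{ in }\sQ,\qquad
\Gamma_b=\xi_\sE\,\hat n_b\ \text{ in }\sE.
\end{equation}
The sum runs over the active modes of the block, $z$ is its vector of displacements, and $\hat n_b$ is its input photon number. Thus $\Gamma_b$ is a number in classes $\sG$ and $\sQ$. In class $\sE$ it is a random variable whose law is given by the input state. In every class, averaging also over the key gives
\begin{equation}
\E[\Gamma_b\mid x]=\xi\,\cE_b(x).
\label{eq:mean-strength}
\end{equation}
Let $\bar\Phi$ be the standard normal tail and put $c_0=r^{1/4}|\log r|/[\sqrt2(1-\sqrt r)]$. Define
\begin{equation}
\theta_\sG(\Gamma)=2\bar\Phi(\sqrt{2\Gamma}),\qquad
\theta_\sQ(\Gamma)=\tfrac12e^{-\Gamma-c_0\sqrt\Gamma},\qquad
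\theta_\sE(\Gamma)=e^{-\Gamma}.
\label{eq:theta}
\end{equation}
Each function is decreasing and equals $e^{-(1+o(1))\Gamma}$ as $\Gamma\to\infty$. We drop the subscript when the class is fixed.

\begin{lemma}[Detecting a displacement]
\label{lem:binary}
Fix $(x,s)$ and an active block in class $\sG$ or $\sQ$. Every randomized test of this block against an idle block, using the receivers of the class, has false-alarm and miss probabilities with sum at least $\theta(\Gamma_b)$. In class $\sQ$, some test has sum at most $e^{-\Gamma_b}$.
\end{lemma}

\begin{proof}[Proof sketch]
Class $\sG$ is a Gaussian mean shift. In class $\sQ$, the upper bound is the Powers--St{\o}rmer inequality, and the lower bound follows the method of Nussbaum and Szko{\l}a \cite{NS}. The full proof is in Appendix~\ref{app:binary}.
\end{proof}

\section{One-Block Achievability: False Alarms and Missed Detections}
\label{sec:one-block}

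We next show that $k$ photons can achieve the error exponent $\xi k$ at thermal cost, even though Bob does not know the onset.

\begin{theorem}[Uniform-onset one-block achievability]
\label{thm:one-block}
Fix one of the three classes, with $\nin=0$ in class $\sE$. Let $k$ and $L$ be integers with $k\to\infty$ and $L/k^2\to\infty$, and let $B=L+\lceil\lambda L\rceil$. There are a signal and a test for one block such that, uniformly over the onset, Willie's relative entropy is at most $(1+o(1))c_Wk^2/L$ and both error probabilities are at most $e^{-(1-o(1))\xi k}$.
\end{theorem}

\begin{proof}
Cut the block into $J=\lfloor B/d\rfloor$ consecutive \emph{cells} of $d=\lfloor L/k\rfloor$ modes, ignoring the remainder. Then $J=O(k)$ and $d/k\to\infty$, so eventually $J\le d$. A \emph{run} is a set of $k-1$ consecutive cells. There are at most $J$ runs, each has $L'=(k-1)d=(1-o(1))L$ modes, and every active segment contains one. Put $E=k/L\to0$.

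\emph{Class $\sG$.} Alice uses energy $E$ on every mode of her segment, at cost $Lg(E)=(1+o(1))c_Wk^2/L$. Bob declares activity if the sum of $\ell_t$ over some run is nonnegative. By \eqref{eq:llr},
\begin{equation}
\E_{\rm idle}\,e^{\ell_t/2}=\E_{\rm active}\,e^{-\ell_t/2}=\E\,e^{-EZ_t/4}=1-\kappa E/4+O(E^2).
\label{eq:bhatt}
\end{equation}
By Markov's inequality, the sum over a fully idle or fully active run has the wrong sign with probability at most $e^{-(1-o(1))\kappa k/4}$. The union bound for false alarms costs only a factor $J=O(k)$.

\emph{Class $\sQ$.} Optimal quantum tests for overlapping signals need not commute, so we give different runs orthogonal signals. For each cell $i$, the key contains a vector $S^{(i)}\sim\CN(0,I_d)$ and a Haar-distributed $d\times d$ unitary $H_i$, all independent. Number the runs $j=1,2,\dots$, and let $\mathbf e_j$ be the $j$th basis vector of $\mathbb C^d$. Let $z_j\in\mathbb C^B$ equal $\sqrt E\,\|S^{(i)}\|H_i\mathbf e_j$ on each cell $i$ of run $j$, and zero elsewhere.

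Alice selects the first run $j$ in her segment and displaces by $z_j$. Its $L'$ nonzero entries are independent $\CN(0,E)$ variables, so the cost is $L'g(E)\le Lg(E)$. The vectors $z_j$ are mutually orthogonal. Bob can therefore route them to distinct modes by a passive unitary, which preserves the product thermal noise. He applies the test of Lemma~\ref{lem:binary} for $z_j$ to the $j$th mode and declares activity if any test does. For each test, the key-averaged sum of the two error probabilities is at most
\[
\E\,e^{-\xi_\sQ\|z_j\|^2}=(1+\xi_\sQ E)^{-L'}=e^{-(1-o(1))\xi_\sQ k}.
\]
A union bound over the runs completes this case.

\emph{Class $\sE$.} Bob's channel is a pure-loss channel of transmissivity $\tilde\eta=\eta/(\bar n_0+1)=1-e^{-\xi_\sE}$, followed by a quantum-limited amplifier of gain $\bar n_0+1$ \cite{CGH,NairGu}. The amplifier has Kraus operators \cite{Ivan}
\begin{equation}
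A_m=\sum_{l\ge0}\sqrt{\tbinom{m+l}{l}r^m(1-r)^{l+1}}\;\ket{m+l}\bra l,\qquad m\ge0.
\label{eq:kraus}
\end{equation}
Bob holds one $d$-level system per cell. In each cell of the first run in her segment, Alice sends her half of
\[
\ket{\mathrm{Bell}}=d^{-1/2}\sum_{i=1}^d\ket{\mathbf e_i}\ket i,
\]
where $\ket{\mathbf e_i}$ has one photon in mode $i$. Elsewhere she discards her half and sends vacuum. Following \cite{Pannu}, Bob measures in each cell the projector onto the span of the orthonormal vectors
\[
\ket{\chi_{\mathbf m}}=(|\mathbf m|+d)^{-1/2}\sum_{i=1}^d\sqrt{m_i+1}\,\ket{\mathbf m+\mathbf e_i}\ket i,
\qquad\mathbf m\in\mathbb Z_{\ge0}^d,
\]
where $|\mathbf m|=\sum_im_i$. Call a positive outcome a \emph{click}. Different cells click independently.

An idle cell is in state $\tau_{\bar n_0}^{\otimes d}\otimes I_d/d$, so it clicks with probability $d^{-1}\sum_{\mathbf m}(1-r)^dr^{|\mathbf m|+1}=r/d$. In a signal cell, the pure-loss stage outputs $\ket{\mathrm{Bell}}$ with probability $\tilde\eta$. By \eqref{eq:kraus}, $A_{m_1}\otimes\cdots\otimes A_{m_d}$ maps $\ket{\mathrm{Bell}}$ to a multiple of $\ket{\chi_{\mathbf m}}$. A signal cell therefore clicks with probability at least $\tilde\eta$.

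Bob declares activity if at least $h=\lceil k/\sqrt{\log d}\,\rceil=o(k)$ cells click. The false-alarm probability is at most
\[
2^Jd^{-h}\le\exp\bigl(O(k)-k\sqrt{\log d}\bigr),
\]
which is eventually below $e^{-\xi_\sE k}$. A miss requires $k-h$ of the $k-1$ signal cells not to click. Its probability is at most $\binom{k-1}{h-1}(1-\tilde\eta)^{k-h}=e^{-(1-o(1))\xi_\sE k}$.

It remains to bound the cost. Willie's channel maps $\tau_a$ to $\tau_{\bar n_W+a_Wa}$, and $\tau_a=\ket0\bra0+a(\ket1\bra1-\ket0\bra0)+O(a^2)$ in trace norm. Differentiating at $a=0$ shows that one input photon gives him a Fock-diagonal state with likelihood ratio $1+y(m)$ relative to $\tau_{\bar n_W}$, where
\[
y(m)=\frac{a_W(m-\bar n_W)}{\bar n_W(\bar n_W+1)}.
\]
Under $\tau_{\bar n_W}$, the variable $y$ has mean zero, variance $2c_W$, and a finite fourth moment. The input of a signal cell is one photon in a uniformly random mode. Its likelihood ratio at Willie is thus $1+Y$ with $Y=d^{-1}\sum_iy(m_i)$. Under the idle law, $\E Y^2=2c_W/d$ and $\E|Y|^3\le(\E Y^4)^{3/4}=O(d^{-3/2})$. For $u\ge-1$ we have $(1+u)\log(1+u)\le u+u^2/2+|u|^3/2$. Hence the $k-1$ signal cells cost at most $k\,[c_W/d+O(d^{-3/2})]=(1+o(1))c_Wk^2/L$.
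\end{proof}

\section{Exact End-to-End Transmission Limits}
\label{sec:end}

Throughout this section,
\begin{equation}
0<\epsilon_n\to0,\qquad\log(1/\epsilon_n)=o(\sqrt n),\qquad\Lambda:=\log(\sqrt n/\epsilon_n).
\label{eq:regime}
\end{equation}
Thus $\Lambda=o(\sqrt n)$, and $\Lambda\ge\frac12\log n$ for large $n$.

We need a second description of $\phi$. Nonnegativity of binary relative entropy gives
\begin{equation}
h_2(p)\le py+\log(1+e^{-y}),
\label{eq:dual}
\end{equation}
with equality at $p=1/(1+e^y)$. For $y_0\ge0$ define
\begin{equation}
\omega(y_0)=\max_{y\ge0}\,y\log(1+e^{-y-y_0})\le e^{-y_0}.
\label{eq:omega}
\end{equation}
By \eqref{eq:dual}, $h_2(p)\le\inf_{y>0}[py+\omega(0)/y]=2\sqrt{p\,\omega(0)}$. Let $y_*>0$ attain $\omega(0)$, and put $p_*=1/(1+e^{y_*})<1/2$. Stationarity gives $\log(1+e^{-y_*})=p_*y_*$. Hence $h_2(p_*)=2p_*y_*$ and $\omega(0)=p_*y_*^2$, so
\begin{equation}
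\phi=\frac{h_2(p_*)}{\sqrt{p_*}}=2\sqrt{\omega(0)}.
\label{eq:phi}
\end{equation}

\subsection{Achievability Under Block Deadlines}

Independent copies of the one-block scheme already give the optimal constant.

\begin{theorem}[Block-activity achievability]
\label{thm:ach}
Fix one of the three classes, with $\nin=0$ in class $\sE$, and assume \eqref{eq:regime}. There are $\delta$-covert codes with error $\epsilon_n$ that satisfy both parts of Assumption~\ref{ass:main} and have
\[
\log M\ge(1-o(1))\frac{\phi\,\xi}{\Lambda}\sqrt{\frac{\delta n'}{c_W}}.
\]
\end{theorem}

\begin{proof}
Fix $\zeta>0$ and set
\[
k=\Bigl\lceil\frac{(1+\zeta)\Lambda}{\xi}\Bigr\rceil,\quad
L=\Bigl\lceil(1+\zeta)k\sqrt{\frac{p_*c_Wn'}{\delta}}\Bigr\rceil,\quad
N=\Bigl\lfloor\frac{n}{L+\lceil\lambda L\rceil}\Bigr\rfloor,\quad
K=\lfloor p_*N\rfloor.
\]
Both $L/k^2$ and $N$ have order $\sqrt n/\Lambda$, which tends to infinity, and $N=(1-o(1))n'/L$. Use all patterns of weight at most $K$, and apply Theorem~\ref{thm:one-block} with independent resources in each block. By additivity, every pattern costs at most
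\[
p_*\frac{n'}{L}\cdot(1+o(1))\frac{c_Wk^2}{L}\le\frac{(1+o(1))\,\delta}{(1+\zeta)^2},
\]
which is eventually below $\delta$. For large $n$, each block errs with probability at most $e^{-\Lambda}$ and $N\le\sqrt n$, so the error is at most $\epsilon_n$. Finally,
\[
\log M\ge\log\binom NK=(1-o(1))Nh_2(p_*)=\frac{1-o(1)}{(1+\zeta)^2}\cdot\frac{\phi\,\xi}{\Lambda}\sqrt{\frac{\delta n'}{c_W}}.
\]
Let $\zeta\downarrow0$ sufficiently slowly.
\end{proof}

\subsection{From Message Reliability to Block Energies}

Fix a code with error $\epsilon$ that obeys Assumption~\ref{ass:main}, and set all onsets to zero. Let $X$ be uniform on $\cC$ and independent of $S$. Define
\[
q_b(x)=\Prb(X_b=0\mid X^{b-1}=x^{b-1}),\qquad
\beta(x,s)=\Prb(\widehat X^N\ne x\mid X=x,S=s).
\]
To \emph{blank} block $b$ is to discard its input and send the innocent state instead, leaving everything else unchanged. For $x_b=1$, let $\alpha_b(x,s)$ be the probability that $\widehat X^b=x^b$ when $x$ is sent with key $s$ and block $b$ is blanked. For $x_b=0$, put $\alpha_b=0$.

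A blanked codeword need not be a codeword, so \eqref{eq:criteria} does not bound $\alpha_b$ directly. The next lemma bounds a weighted sum. It is the only step that uses Assumption~\ref{ass:main}.

\begin{lemma}[First false alarm]
\label{lem:blank}
$\displaystyle\E\sum_bq_b(X)\,\alpha_b(X,S)\le\epsilon$.
\end{lemma}

\begin{proof}
Fix $s$, $b$, and a prefix $u\in\{0,1\}^{b-1}$ for which $q_b\in(0,1)$. Consider the event
\[
F_b(u)=\{\widehat X_b=1,\ \widehat X_j=0\text{ for every }j<b\text{ with }u_j=0\}.
\]
We compare two experiments. The first sends any codeword that begins with $u1$ and blanks block $b$. The second sends any codeword that begins with $u0$.

Under (a), the two experiments give the same joint state of $R$ and the first $b$ blocks. Under (b), $F_b(u)$ is determined by measurements on $R$ and on blocks that are innocent in both experiments, and these systems have the same joint state in both. In either case $F_b(u)$ has the same probability $f$ in the two experiments, whichever codewords are chosen.

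The event $\widehat X^b=u1$ implies $F_b(u)$, so $\alpha_b\le f$. Consequently,
\[
\E[q_b\alpha_b\mid X^{b-1}=u,S=s]\le q_bf=\Prb\bigl(X_b=0,\ F_b(u)\mid X^{b-1}=u,S=s\bigr).
\]
If $q_b\in\{0,1\}$, the conditional expectation is zero and the bound by this probability is trivial. The event $\{X_b=0\}\cap F_b(X^{b-1})$ says that the first false alarm occurs in block $b$. These events are disjoint, and each implies a decoding error. Averaging and summing over $b$ proves the lemma.
\end{proof}

The opposite inequality says that Bob cannot separate one signal from many weakly altered versions of it at once.

\begin{lemma}[Simultaneous blanking bound]
\label{lem:many}
Fix a class, a pair $(x,s)$, and $\Gamma>0$, and write $\theta=\theta(\Gamma)$. For each active block put $\pi_b=\Prb(\Gamma_b\le\Gamma\mid x,s)$ and choose $w_b\in[0,1]$. With sums over the active blocks and $W=\sum_bw_b$,
\begin{equation}
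\theta\sum_bw_b\pi_b^2\le2\beta(x,s)\,(1+\theta W)+2\sum_bw_b\,\alpha_b(x,s).
\label{eq:many}
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
In classes $\sG$ and $\sQ$, apply Lemma~\ref{lem:binary} to each block, conditioned on the earlier decisions being correct. In class $\sE$, we purify the true and blanked outputs so that the $b$th blanked vector has overlap $\sqrt\theta\,\pi_b$ with the true vector and overlap at most $\theta$ with every other blanked vector. A Bessel-type inequality then applies. The full proof is in Appendix~\ref{app:many}.
\end{proof}

Given a threshold $k>0$, call an active block \emph{weak} if $\cE_b(x)\le k$ and \emph{strong} otherwise. Let $\Iw_b$ and $\Is_b$ be the corresponding indicators. They are functions of the pattern, and $X_b=\Iw_b+\Is_b$.

\begin{proposition}[Weak blocks are rare or predictable]
\label{prop:weak}
Let $\zeta\in(0,1)$, $\Gamma>0$, $k=(1-\zeta)\Gamma/\xi$, and $\epsilon\le\zeta^2/4$. Then
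\begin{equation}
\E\sum_bq_b\Iw_b\le\frac{8\epsilon}{\zeta^2\,\theta(\Gamma)}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$ and take $w_b=q_b(x)\Iw_b(x)$. These weights do not depend on the key. For a weak block, \eqref{eq:mean-strength} and Markov's inequality give $\E_S\pi_b\ge\zeta$, and hence $\E_S\pi_b^2\ge\zeta^2$. Also $\E_S\beta(x,S)\le\epsilon$. Averaging \eqref{eq:many} over $S$ therefore gives
\[
(\zeta^2-2\epsilon)\,\theta\,W(x)\le2\epsilon+2\,\E_S\sum_bq_b(x)\alpha_b(x,S).
\]
Now average over $x$, apply Lemma~\ref{lem:blank}, and use $\zeta^2-2\epsilon\ge\zeta^2/2$.
\end{proof}

The proposition permits many weak blocks where $q_b$ is small. The next lemma shows that its weighting is nevertheless enough to control the number of patterns.

\begin{lemma}[Pattern count]
\label{lem:count}
For all $y_1,\dots,y_N\ge0$,
\begin{equation}
\log M\le\sum_b\bigl[y_b\,\E\Is_b+\log(1+e^{-y_b})\bigr]+4(\log n)\,\E\sum_bq_b\Iw_b+1.
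\label{eq:count}
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, $\log M=\sum_b\E\,h_2(q_b)$. Condition on $X^{b-1}$, and let $q$, $u$, $v$ be the conditional probabilities that block $b$ is idle, strong, and weak. We claim that for $y\ge0$,
\begin{equation}
h_2(q)\le yu+\log(1+e^{-y})+4qv\log n+1/n.
\label{eq:node}
\end{equation}
If $u\ge1/2$, this follows from $h_2(q)\le\log2\le y/2+\log(1+e^{-y})$.

If $u<1/2$, then $\max\{q,v\}\ge1/4$, so $m:=\min\{q,v\}\le4qv$. Moreover, $h_2(q)\le h_2(u)+h_2(m)$. This is trivial if $m=q$, and if $m=v$ it is subadditivity of entropy applied to $X_b=\Is_b+\Iw_b$. Applying \eqref{eq:dual} to $h_2(u)$ with parameter $y$, and to $h_2(m)$ with parameter $\log n$, proves \eqref{eq:node}. Take expectations and sum over the $N\le n$ blocks.
\end{proof}

\subsection{Optimality Among Causal or Block-Local Codes}

It remains to charge each strong block for its share of the covertness budget. This gives the main result.

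\begin{theorem}[Exact block-activity transmission law]
\label{thm:main}
Fix $\delta>0$, $\lambda\ge0$, and one of the classes $\sG$, $\sQ$, $\sE$, with $\nin=0$ in class $\sE$. Let $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(\sqrt n)$. The largest $\delta$-covert code with error $\epsilon_n$ that obeys Assumption~\ref{ass:main} has
\begin{equation}
\log M^*(n,\epsilon_n)=(1+o(1))\,\frac{\phi\,\xi}{\log(\sqrt n/\epsilon_n)}\sqrt{\frac{\delta n}{(1+\lambda)c_W}},
\label{eq:main}
\end{equation}
where $\xi$ is the exponent of the class in \eqref{eq:xi}.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ach} gives the lower bound. For the converse, fix $\zeta\in(0,1)$ and put
\[
\Gamma=(1-\zeta)\Lambda,\qquad k=(1-\zeta)^2\Lambda/\xi.
\]
For large $n$ we have $\epsilon_n\le\zeta^2/4$ and, by \eqref{eq:theta}, $\theta(\Gamma)\ge e^{-(1-\zeta/2)\Lambda}$. Recall that $\epsilon_n=\sqrt n\,e^{-\Lambda}$ and $\log n\le2\Lambda$. Proposition~\ref{prop:weak} thus bounds the last two terms of \eqref{eq:count} by
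\[
64\,\zeta^{-2}\sqrt n\,\Lambda e^{-\zeta\Lambda/2}+1=o(\sqrt n/\Lambda).
\]

Let $\gamma_b=L_bg(k/L_b)$. Since $g$ is increasing, Lemma~\ref{lem:cost} gives $\sum_b\gamma_b\Is_b\le\delta$ for every pattern. Choose a constant $y_0\ge0$ and a multiplier $\mu>0$ with $\mu k=\Theta(\sqrt n)$. We use \eqref{eq:count} with $y_b=\mu\gamma_b+y_0$.

By \eqref{eq:g}, there is $E_0>0$ such that $g(E)\ge(1-\zeta)c_WE^2$ on $[0,E_0]$. If $L_b\ge k/E_0$, then \eqref{eq:omega} gives
\[
\log(1+e^{-y_b})\le\frac{\omega(y_0)}{\mu\gamma_b}\le\frac{\omega(y_0)L_b}{\mu(1-\zeta)c_Wk^2}.
\]
If $L_b<k/E_0$, then $\gamma_b\ge kg(E_0)/E_0$, because $g(E)/E$ is increasing. These short blocks contribute at most $ne^{-\mu kg(E_0)/E_0}=o(1)$ to $\sum_b\log(1+e^{-y_b})$. Summing with \eqref{eq:lengths}, we obtain
\begin{equation}
\log M\le\mu\delta+y_0\,\E\sum_b\Is_b+\frac{\omega(y_0)\,n'}{\mu(1-\zeta)c_Wk^2}+o\!\left(\frac{\sqrt n}{\Lambda}\right),
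\label{eq:master}
\end{equation}
with a remainder that does not depend on the code.

Take $y_0=0$ and $\mu=k^{-1}\sqrt{\omega(0)n'/[(1-\zeta)c_W\delta]}$. By \eqref{eq:phi},
\[
\log M\le\frac{1+o(1)}{(1-\zeta)^{5/2}}\cdot\frac{\phi\,\xi}{\Lambda}\sqrt{\frac{\delta n'}{c_W}}.
\]
Since $\zeta$ is arbitrary, \eqref{eq:main} follows.
\end{proof}

In \cite{QQ} the error need only vanish, at no prescribed rate. The corresponding constant follows at once.

\begin{corollary}[Optimal constant at vanishing error]
\label{cor:constant}
Fix a class as in Theorem~\ref{thm:main}. Over all sequences of $\delta$-covert codes that obey Assumption~\ref{ass:main} and have vanishing error, the largest value of $\limsup_n(\log M)(\log n)/\sqrt n$ is
\[
2\phi\,\xi\sqrt{\frac{\delta}{(1+\lambda)c_W}},
\]
and it is attained as a limit. For the architecture of \cite[Assumption~1]{QQ}, with no minimum onset window, the value is $\frac12\phi\,\kappa\sqrt{\delta/c_W}$.
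\end{corollary}

\begin{proof}
For the upper bound, replace $\epsilon_n$ by $\max\{\epsilon_n,1/\log n\}$, so that $\Lambda\sim\frac12\log n$. For the lower bound, take $\epsilon_n=1/\log n$. The architecture of \cite{QQ} lies in class $\sG$ with $\lambda=0$. It contains the class-$\sG$ codes of Theorem~\ref{thm:ach}, since these use equal blocks, all patterns of weight at most $K\le N/2$, one energy vector, and one deterministic local test.
\end{proof}

As an example, take $\eta=0.8$, $\nin=0$, $\bar n_W=1$, and $\lambda=0$, so that $c_W=0.01$ and $\bar n_0=0.25$. The constant is about $3.6\sqrt\delta$ for heterodyne detection ($\kappa=0.64$), $6.9\sqrt\delta$ in class $\sQ$, and $23.0\sqrt\delta$ in class $\sE$.

\subsection{Relaxed Models and the Source of the Logarithm}

Three hypotheses of Theorem~\ref{thm:main} are needed even for its order.

\begin{proposition}[Three relaxations]
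\label{prop:relax}
Let $\lambda=0$. Each of the following changes, made alone, allows the stated payload with vanishing maximal error.
\begin{enumerate}
\item[(i)] Without Assumption~\ref{ass:main}, class $\sQ$ achieves $\log M=\Omega(\sqrt n)$.
\item[(ii)] If only Willie's message-averaged state must have relative entropy at most $\delta$, class $\sG$ achieves $\log M=\Omega(\sqrt n)$.
\item[(iii)] If $\nin>0$ and arbitrary input states are allowed, $\log M=\Omega(n/\log n)$ is achievable at zero cost.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
For (i), send the pattern in the first block. For (ii), apply the pulse-position idea of \cite{BlochGuha} to short blocks. For (iii), write the innocent state as a key-controlled mixture of coherent states, as is done for a redundant off symbol in \cite{WWZ}. The full proof is in Appendix~\ref{app:relax}.
\end{proof}

\section{Finite-Key Converse}
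\label{sec:key}

Qian and Qian attain the order \eqref{eq:old} with $O(\sqrt n)$ secret bits \cite[Thm.~7]{QQ}. Their codes lie in class $\sQ$, obey Assumption~\ref{ass:main}, and use no randomness other than the key. We show that no such code can use a key of smaller order. The last step is the usual comparison between the key and the information available to Willie \cite{Bloch2016}.

\begin{theorem}[Necessary key length]
\label{thm:key}
Consider $\delta$-covert codes in class $\sQ$ that obey Assumption~\ref{ass:main}, have vanishing error, and use a finite key $S$ as Alice's only randomness. If $\log M\ge c\sqrt n/\log n$ for a constant $c>0$, then $H(S)=\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}
We may assume $\epsilon_n\ge1/\log n$. Use \eqref{eq:master} with $\zeta=1/2$, so that $k=\Theta(\log n)$, and with $\mu=c\sqrt n/(4\delta\log n)$. The first term is then $c\sqrt n/(4\log n)$. Since $\omega(y_0)\le e^{-y_0}$, a sufficiently large constant $y_0$ makes the third term no larger than the first. Hence $\E\sum_b\Is_b=\Omega(\sqrt n/\log n)$, and some pattern $x$ has $\sum_b\cE_b(x)=\Omega(\sqrt n)$.

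Let $\rho_s$ be Willie's state for this pattern and key value $s$, and put $\bar\rho=\E\rho_S$ and $\tau=\tau_{\bar n_W}^{\otimes n}$. Displacement preserves entropy, so
\[
\E\,D(\rho_S\|\tau)=a_W\log(1+1/\bar n_W)\sum_b\cE_b(x)=\Omega(\sqrt n).
\]
The left side also equals $D(\bar\rho\|\tau)+\E\,D(\rho_S\|\bar\rho)$. The first term is at most $\delta$. The second is a Holevo information and is at most $H(S)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For causal or block-local codes under per-message covertness, the block-activity payload is given by \eqref{eq:main} in each of the three resource classes. Selected patterns, unequal blocks and budgets, message-dependent signals, and receiver memory bring no first-order gain within a class. Better receivers and shared entanglement act only through the per-photon exponent $\xi$.

Several cases are not settled here. For $\nin=0$, codes with nonclassical signals but no shared entanglement lie between classes $\sQ$ and $\sE$. Their constant is therefore bracketed by the values for $\xi_\sQ$ and $\xi_\sE$, but we have not identified it. The key bound does not cover private randomness at Alice and gives no sharp constant. Feedback, nonvanishing error, and a warden with more than the lost light are outside the model.

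\appendices

\section{Deferred Proofs for the Converse}

\subsection{Proof of Lemma~\ref{lem:binary}}
\label{app:binary}

\begin{proof}
In class $\sG$, the two laws are Gaussian with equal covariance and relative entropy $4\Gamma_b$. Their Mahalanobis distance is $\sqrt{8\Gamma_b}$, so the least error sum is $2\bar\Phi(\sqrt{2\Gamma_b})$.

In class $\sQ$, a passive unitary moves the whole displacement into one mode and preserves the thermal noise. It therefore suffices to test $\tau=\tau_{\bar n_0}$ against $\rho=\Disp\tau\Disp^\dagger$, where $\Disp=\Disp(v)$ and $|v|^2=\eta\|z\|^2$. For $0<u<1$, the operator $\tau^u$ is $(1-r)^u/(1-r^u)$ times the thermal state of mean $r^u/(1-r^u)$. The overlap of two Gaussian Wigner functions is
\[
\Tr[\tau_a\Disp\tau_{a'}\Disp^\dagger]=(a+a'+1)^{-1}e^{-|v|^2/(a+a'+1)}.
\]
Combining these facts gives
\begin{equation}
\Tr[\tau^{1-u}\rho^u]=\exp\Bigl(-|v|^2\frac{(1-r^u)(1-r^{1-u})}{1-r}\Bigr).
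\label{eq:chernoff}
\end{equation}
At $u=1/2$ this equals $e^{-\Gamma_b}$. The least error sum is $1-\frac12\|\rho-\tau\|_1$. The inequality $\|\sqrt\rho-\sqrt\tau\|_2^2\le\|\rho-\tau\|_1$ of \cite{PS} bounds it above by $\Tr[\sqrt\tau\sqrt\rho]=e^{-\Gamma_b}$.

For the lower bound, let $p_i=(1-r)r^i$ and let $0\le T\le\1$ be a test. Since $T\ge T^2$ and $\1-T\ge(\1-T)^2$,
\begin{align*}
\Tr[\tau T]+\Tr[\rho(\1-T)]
&\ge\sum_{i,j}\Bigl(p_i|\bra iT\Disp\ket j|^2+p_j|\bra i(\1-T)\Disp\ket j|^2\Bigr)\\
&\ge\frac12\sum_{i,j}\min\{p_i,p_j\}\,|\bra i\Disp\ket j|^2
=\frac12e^{-\Gamma_b}\,\E\,e^{-|\ell|/2}.
\end{align*}
Here $\ell=\log(p_j/p_i)$, and $(i,j)$ has the probability law $e^{\Gamma_b}\sqrt{p_ip_j}\,|\bra i\Disp\ket j|^2$. By \eqref{eq:chernoff}, for $|u|<1/2$,
\[
\E\,e^{u\ell}=\exp\Bigl(\Gamma_b\frac{\sqrt r\,(r^u+r^{-u}-2)}{(1-\sqrt r)^2}\Bigr).
\]
Differentiating twice at $u=0$ gives $\E\ell^2=4c_0^2\Gamma_b$. Jensen's inequality now yields $\E\,e^{-|\ell|/2}\ge e^{-c_0\sqrt{\Gamma_b}}$.
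\end{proof}

\subsection{Proof of Lemma~\ref{lem:many}}
\label{app:many}

We suppress the arguments $(x,s)$.

\begin{proof}
\emph{Classes $\sG$ and $\sQ$.} The claim is trivial if $\beta=1$, so assume $\beta<1$. Let $\sigma_b\ge1-\beta$ be the probability that $\widehat X^{b-1}=x^{b-1}$. Given $(x,s)$, the block outputs are in a product state. Conditioned on $\widehat X^{b-1}=x^{b-1}$, Bob's memory is thus independent of the output of block $b$, and it is the same whether or not that block is blanked. His $b$th decision is therefore a test of the kind covered by Lemma~\ref{lem:binary}. Its miss and false-alarm probabilities satisfy $m_b+f_b\ge\theta\pi_b$, where $\pi_b\in\{0,1\}$.

By definition, $\alpha_b=\sigma_bf_b$. Also $\sum_b\sigma_bm_b\le\beta$, because $\sigma_bm_b$ is the probability that the first error occurs in the active block $b$. Hence
\[
(1-\beta)\,\theta\sum_bw_b\pi_b\le\sum_bw_b\sigma_b(m_b+f_b)\le\beta+\sum_bw_b\alpha_b.
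\]
Since $\pi_b^2=\pi_b$ and $\sum_bw_b\pi_b\le W$, this implies \eqref{eq:many}.

\emph{Class $\sE$.} Regard the amplifier \eqref{eq:kraus} as part of Bob's receiver. What remains is a pure-loss channel with $1-\tilde\eta=e^{-\xi}$. Let $\psi$ purify the joint state of $R$ and all inputs. On each mode, the loss channel and the blanking channel have the respective dilations
\[
\ket m\mapsto\sum_{l=0}^m\sqrt{\tbinom ml\tilde\eta^l(1-\tilde\eta)^{m-l}}\,\ket l\ket{m-l}
\qquad\text{and}\qquad
\ket m\mapsto\ket0\ket m,
\]
where Bob receives the first factor. Let $V_b$ and $U_b$ be their tensor powers over block $b$. Then $U_b^\dagger V_b=e^{-\xi\hat n_b/2}$, which is the identity used in \cite{Nair2011,NairGu}.

We now flatten this overlap by adding a qubit that Bob does not receive. Let $P_b$ be the spectral projector of $\{\xi\hat n_b\le\Gamma\}$, and put $K_b=e^{(\xi\hat n_b-\Gamma)/2}P_b$, so that $0\le K_b\le\1$. Define the isometries
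\[
\widetilde V_b=V_b\otimes\ket0,\qquad
\widetilde U_b=U_bK_b\otimes\ket0+U_b(\1-K_b^2)^{1/2}\otimes\ket1.
\]
The second still gives Bob the vacuum, so it still dilates the blanking channel. Since $\theta=e^{-\Gamma}$,
\[
\widetilde U_b^\dagger\widetilde V_b=K_b\,e^{-\xi\hat n_b/2}=\sqrt\theta\,P_b.
\]
Let $\Psi=(\bigotimes_j\widetilde V_j)\psi$, and obtain $\Psi_b$ by replacing $\widetilde V_b$ with $\widetilde U_b$. These are unit vectors. For $j\ne b$, the projectors $P_b$ and $P_j$ act on different blocks, so
\begin{equation}
\langle\Psi_b|\Psi\rangle=\sqrt\theta\,\pi_b,\qquad
\langle\Psi_b|\Psi_j\rangle=\theta\bra\psi P_bP_j\ket\psi\in[0,\theta].
\label{eq:gram}
\end{equation}
The operator $\sum_bw_b\ket{\Psi_b}\bra{\Psi_b}$ has the same norm as the Gram matrix with entries $\sqrt{w_bw_j}\,\langle\Psi_b|\Psi_j\rangle$. By \eqref{eq:gram}, these entries are nonnegative and are bounded by those of $I+\theta aa^\top$, where $a_b=\sqrt{w_b}$. Therefore
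\begin{equation}
\Bigl\|\sum_bw_b\ket{\Psi_b}\bra{\Psi_b}\Bigr\|\le1+\theta W.
\label{eq:bessel}
\end{equation}

Let $0\le T\le\1$ be the measurement operator of the event $\widehat X^N=x$, acting on $R$ and the pure-loss outputs. Then $\bra{\Psi_b}T\ket{\Psi_b}\le\alpha_b$. The vector $\Xi=(\1-T)\Psi$ satisfies $\|\Xi\|^2\le\bra\Psi(\1-T)\ket\Psi=\beta$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
\[
\sqrt\theta\,\pi_b\le|\bra{\Psi_b}T\ket\Psi|+|\langle\Psi_b|\Xi\rangle|\le\sqrt{\alpha_b}+|\langle\Psi_b|\Xi\rangle|.
\]
Square this inequality, multiply by $w_b$, and sum. With \eqref{eq:bessel},
\[
\theta\sum_bw_b\pi_b^2\le2\sum_bw_b\alpha_b+2\sum_bw_b|\langle\Psi_b|\Xi\rangle|^2
\le2\sum_bw_b\alpha_b+2\beta(1+\theta W).\qedhere
\]
\end{proof}

\section{Relaxed Models: Proof of Proposition~\ref{prop:relax}}
\label{app:relax}

\begin{proof}
(i) By \cite[Prop.~1]{QQ}, displaced innocent states carry $\Theta(\sqrt n)$ bits in $\lfloor n/2\rfloor$ uses, with per-message cost at most $\delta$ and vanishing maximal error, when decoding takes place after the last use. Make these uses the first block, which is always active. Append $\Theta(\sqrt n)$ one-mode blocks whose activity bits spell the message, and use zero displacement in all of them. Bob decodes at the end of the first block and then meets every later deadline.

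(ii) Take blocks of length $L=\lceil\log^2n\rceil$ with energy $E=8\log n/(\kappa L)$ per active mode. By \eqref{eq:bhatt}, the sign of $\sum_t\ell_t$ misclassifies a block with probability at most $n^{-2+o(1)}$. All blocks are therefore classified correctly with probability tending to one.

Willie's states are Fock diagonal. Summing a geometric series gives
\[
1+\chi^2(\tau_{\bar n_W+a_WE}\|\tau_{\bar n_W})=(1-2c_WE^2)^{-1}.
\]
Since $LE^2$ is bounded, an active block has $\chi^2$-divergence at most a constant $c_1>0$ from an idle block. Form $K=\lfloor\sqrt{\delta n/(2c_1L)}\rfloor$ frames of $J=\lfloor n/(KL)\rfloor$ blocks, and use all patterns with exactly one active block per frame.

The message-averaged state is a product over frames. The likelihood ratio of one frame is the mean of $J$ block likelihood ratios, which are independent under the idle law. Each frame thus has $\chi^2$-divergence at most $c_1/J$. The total relative entropy is at most $Kc_1/J\le2c_1K^2L/n\le\delta$, while $\log M=K\log J=\Theta(\sqrt n)$.

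(iii) In an active block, send the coherent states $\ket{\sqrt{\nin}S_t}$ with independent $S_t\sim\CN(0,1)$. Their key average is exactly $\tau_{\nin}$, so the cost is zero. Bob uses heterodyne detection. The pairs formed by $S_t$ and his outcome are independent and identically distributed within a block. The two components are correlated in an active block and independent in an idle one. These two fixed laws are distinct, so their Bhattacharyya coefficient is below one. For a large constant $A$, blocks of length $\lceil A\log n\rceil$ then have error at most $n^{-2}$. Using all $2^N$ patterns gives $\log M=\Theta(n/\log n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{QQ} Q.~Qian and Y.~Qian, ``Covert block-activity information transmission over thermal-loss bosonic channels: Latency--payload limits and finite-key achievability,'' arXiv:2606.18666, 2026.

\bibitem{Bash2015} B.~A. Bash \emph{et al.}, ``Quantum-secure covert communication on bosonic channels,'' \emph{Nat. Commun.}, vol.~6, Art.~8626, 2015.

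\bibitem{Bullock2020} M.~S. Bullock, C.~N. Gagatsos, S.~Guha, and B.~A. Bash, ``Fundamental limits of quantum-secure covert communication over bosonic channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~38, no.~3, 2020.

\bibitem{Gagatsos2020} C.~N. Gagatsos, M.~S. Bullock, and B.~A. Bash, ``Covert capacity of bosonic channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~2, 2020; arXiv:2002.06733.

\bibitem{Tan2008} S.-H. Tan \emph{et al.}, ``Quantum illumination with Gaussian states,'' \emph{Phys. Rev. Lett.}, vol.~101, Art.~253601, 2008.

\bibitem{NairGu} R.~Nair and M.~Gu, ``Fundamental limits of quantum illumination,'' \emph{Optica}, vol.~7, no.~7, pp.~771--774, 2020.

\bibitem{Nair2011} R.~Nair, ``Discriminating quantum-optical beam-splitter channels with number-diagonal signal states: Applications to quantum reading and target detection,'' \emph{Phys. Rev. A}, vol.~84, Art.~032312, 2011.

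\bibitem{Pannu} A.~Pannu, A.~S. Helmy, and H.~El~Gamal, ``High-dimensional Bell states: A paradigm shift for quantum illumination,'' arXiv:2407.08005, 2024.

\bibitem{Shapiro2024} J.~H. Shapiro, ``Performance analysis for high-dimensional Bell-state quantum illumination,'' arXiv:2409.08574, 2024.

\bibitem{TahmasbiBloch} M.~Tahmasbi and M.~Bloch, ``On covert quantum sensing and the benefits of entanglement,'' arXiv:2008.01264, 2020.

\bibitem{Tham} G.~Y. Tham, R.~Nair, and M.~Gu, ``Quantum limits of covert target detection,'' arXiv:2310.11013, 2023.

\bibitem{Banchi} L.~Banchi, Q.~Zhuang, and S.~Pirandola, ``Quantum-enhanced barcode decoding and pattern recognition,'' arXiv:2010.03594, 2020.

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, no.~2, pp.~1040--1057, 2009.

\bibitem{CGH} F.~Caruso, V.~Giovannetti, and A.~S. Holevo, ``One-mode bosonic Gaussian channels: A full weak-degradability classification,'' \emph{New J. Phys.}, vol.~8, Art.~310, 2006.

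\bibitem{Ivan} J.~S. Ivan, K.~K. Sabapathy, and R.~Simon, ``Operator-sum representation for bosonic Gaussian channels,'' \emph{Phys. Rev. A}, vol.~84, Art.~042311, 2011.

\bibitem{BlochGuha} M.~R. Bloch and S.~Guha, ``Optimal covert communications using pulse-position modulation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

\bibitem{WWZ} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{Bloch2016} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.

\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Commun. Math. Phys.}, vol.~16, pp.~1--33, 1970.

\end{thebibliography}

\end{document}
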